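# Longitudinal fluctuations and a lower bound on the finite-size correction of the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping only longitudinal fluctuations, Parisi, Sarra and Talamanca found a correction of order $N^{-4/5}$ to the free energy of the Sherrington–Kirkpatrick model. We ask whether the discarded fluctuations can cancel it, and prove that they cannot, up to a logarithmic factor. For Gaussian couplings, zero field and any fixed temperature $0<T<T_c$, the mean free energy per spin of the complete model differs from its limit by at least a constant times $N^{-4/5}(\log N)^{-8}$ for large $N$. The proof uses Lopatto's theorem that the Parisi measure is supported on an interval. We do not prove a matching upper bound.

## 1. Introduction

The rate at which the low-temperature Sherrington–Kirkpatrick (SK) model approaches the Parisi solution is not known. For $\sigma\in\{\pm N^{-1/2}\}^N$ and independent standard Gaussians $g_{ij}$, put

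$$H(\sigma)=\sqrt{N/2}\sum_{i,j}g_{ij}\sigma_i\sigma_j,\qquad f_N=\frac1N\,\mathbb E\log\sum_\sigma e^{\beta H(\sigma)} .$$

One expects $f_\infty-f_N\sim N^{-\alpha}$ for $\beta>1$. Simulations and replica arguments suggest $\alpha=2/3$ [2, 3]. Parisi, Sarra and Talamanca [1] restricted the replica integral to matrices described by a function $q(x)$, and obtained $\alpha=4/5$ for this longitudinal theory.

Does their exponent say anything about the complete model? The sectors of replica space have multiplicities of both signs as the number of replicas tends to zero, and cancellations between sectors do occur [4]. The contribution of one sector is therefore not automatically a bound on the total. We show that the longitudinal exponent is nevertheless a bound.

**Theorem.** *For the zero-field model above and every $\beta>1$, there is $N_0(\beta)$ such that*

$$f_\infty-f_N\ \ge\ N^{-4/5}(\log N)^{-8}\qquad\text{for all }N\ge N_0(\beta).$$

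The closest rigorous work is by Aronow and Lopatto [5], who prove $cN^{-11/12}\le f_\infty-f_N\le CN^{-2/3}$. Their bound on fractional moments, combined with Chen's convexity theorem [6] and the variance of order $N^{1/3}$ announced in [7], improves the lower bound to $cN^{-5/6}$. Those arguments start from sample-to-sample fluctuations. Ours counts modes inside the continuous part of $q(x)$.

We use the Parisi formula [9, 10] and the support theorem of [8]. The Brascamp–Lieb estimate (11) is due to Aronow and Lopatto, as is the idea of comparing an overlap with averages on either side of it.

In Sec. 2 we couple the model to a source conjugate to $q(x)$. In Sec. 3 we show that, if the theorem failed, the overlap would follow a small oscillation of the source. Sec. 4 bounds the overlap fluctuations. In Sec. 5 we use these bounds to control the vertices of a cavity expansion. In Sec. 6 we show that the resulting equation forbids the oscillation. Three derivations are left to the appendices.

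Constants $c,C>0$ depend only on $\beta$, and $N$ is always large.

## 2. The longitudinal source

An order parameter is the distribution function $m$ of a probability measure $\mu$ on $[0,1]$. Its quantile function is $q(x)$. For a source strength $\lambda\in[0,N\beta^2]$, set $b=(\beta^2-\lambda/N)^{1/2}$. On $[0,1]\times\mathbb R^N$, solve

$$\partial_t\Phi+\frac\lambda2\left(\Delta\Phi+m(t)|\nabla\Phi|^2\right)=0,\qquad \Phi(1,h)=\log\sum_\sigma e^{bH(\sigma)+h\cdot\sigma}.$$

As usual [11, 12], the solution is given by the Cole–Hopf recursion for step functions $m$, and by $L^1$ continuity in general. At fixed $N$, its space derivatives of positive order are bounded and continuous in all parameters. Define

$$F(\lambda,m)=\mathbb E\,\Phi(0,0)-\frac\lambda2\int_0^1t\,m(t)\,dt .$$

Then $F(0,m)=Nf_N$ and $F(N\beta^2,m)=N\mathcal P(m)$, where $\mathcal P$ is the Parisi functional. Its minimizer $m_*$ satisfies $\mathcal P(m_*)=f_\infty$.

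Let $dX_t=\lambda m(t)\nabla\Phi(t,X_t)\,dt+\sqrt\lambda\,dB_t$ with $X_0=0$, and draw $\sigma$ from the Gibbs measure in the field $X_1$. Write $\mathbb E_t$ for expectation given $H$ and the path up to time $t$. Put

$$M_t=\nabla\Phi(t,X_t)=\mathbb E_t\sigma,\qquad \chi_t=\nabla^2\Phi(t,X_t),\qquad Q_t=|M_t|^2,\qquad \Gamma(t)=\mathbb EQ_t .$$

Spin-flip symmetry gives $M_0=0$. By Itô's formula, $dM=\sqrt\lambda\,\chi\,dB$, and $\chi$ has drift $-\lambda m\chi^2$. Let $\Sigma_t$ be the covariance of $\sigma$ under $\mathbb E_t$. Since $\Sigma_1=\chi_1$, we get

$$\Gamma'(t)=\lambda\,\mathbb E\operatorname{Tr}\chi_t^2,\qquad m(t)\Sigma_t\preceq\chi_t\preceq\Sigma_t\preceq I. \tag{1}$$

Let $R_t=\sigma^1\cdot\sigma^2$ be the overlap of two copies that share $H$ and the path up to $t$, and continue independently. Guerra's identity [9] is

$$\partial_\lambda F(\lambda,m)=\frac14\int\mathbb E(R_t-t)^2\,\mu(dt). \tag{2}$$

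The variable conjugate to $m(t)$ is $Y_t=2\sigma\cdot M_t-Q_t$, whose mean is $\Gamma(t)$. Both $\sigma\cdot M_t$ and $Q_t$ are conditional expectations of $R_t$, so

$$\operatorname{Var}Y_t\le9\operatorname{Var}R_t. \tag{3}$$

**Lemma 1.** *For two order parameters $m,\hat m$, let $\zeta=\frac\lambda2\int_0^1(\hat m-m)(t)\,(Y_t-t)\,dt$, where $Y$ is constructed from $m$. Then*

$$\mathbb E\zeta\le F(\lambda,\hat m)-F(\lambda,m)\le\log\mathbb E e^{\zeta}.$$

We also need the one-spin problem, which is the case $N=1$, $\lambda=\beta^2$. There we write $U=\partial_x\Phi$, and $\gamma_m$ in place of $\Gamma$. Itô's formula gives, for almost every $t$,

$$\gamma_m''=A_m-mB_m,\qquad A_m=\beta^4\,\mathbb EU_{xx}^2,\quad B_m=2\beta^4\,\mathbb EU_x^3 . \tag{4}$$

Lopatto [8] proved that for $\beta>1$ the Parisi measure has support $[0,q_*]$ with $0<q_*<1$. On the support, $\gamma_{m_*}(t)=t$ [11]. Write $B_*=B_{m_*}$.

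**Lemma 2.** *(a) On $[0,q_*)$, the function $m_*$ is $C^1$ with bounded derivative. Moreover $m_*(0)=0$, and $m_*'\ge c$ on $[0,t_*]$ for some $t_*\in(0,q_*)$.*

*(b) There are $c_0,C_0>0$ such that $c_0\le B_*\le C_0$ and, for every continuous order parameter $m$ and every $t<q_*$,*

$$|\gamma_m''(t)+B_*(t)(m-m_*)(t)|\le C_0\|m-m_*\|_{1}.$$

These lemmas are proved in Appendices A and B. Fix a closed interval $J\subset(0,t_*)$ with $0<C_0|J|\le c_0/8$.

## 3. Scaling argument

The following heuristic explains our choice of scales. A change of $m$ of height $a$, on a window of length $\ell$, is barely felt when $\lambda a^2\ell\ll1$. It violates the equation $\gamma_m(t)=t$ by about $a\ell^2$. The finite system obeys this equation up to errors of order $1/\lambda$ and $a\lambda/N$. These quantities balance at $a\approx\ell\approx N^{-1/5}$ and $\lambda\approx N^{3/5}$.

Accordingly, set

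$$\delta=N^{-1/5},\quad L=\log N,\quad \ell=\delta L^4,\quad a=\delta L^{-3},\quad d=\delta L^{-4},\quad D=\delta^{-3}d^2=N^{1/5}L^{-8}.$$

Until the end of Sec. 6 we assume that

$$F(4\delta^{-3},m_*)-Nf_N\le D, \tag{5}$$

and seek a contradiction. This proves the theorem, because (2) gives $F(4\delta^{-3},m_*)\le Nf_\infty$.

Place $n=\lfloor|J|/\ell\rfloor$ disjoint windows $W=[t_W,t_W+\ell)$ in $J$. For $z\in[-1,1]^n$ put

$$y_z(t)=a\sum_Wz_W\sin\big(2\pi(t-t_W)/\ell\big)\,1_W(t).$$

Since $a/\ell\to0$, the function $m_*+y_z$ is an order parameter, with derivative between $c$ and $C$ on $[0,t_*]$.

The possible atom at $q_*$ has to be regularized. Let $p_*$ be its mass, and let $\varrho$ be the probability density on $[t_*,1]$ proportional to $e^{-|t-q_*|/d}$. Define $m_z$ from $m_*+y_z$ by replacing the atom with $p_*\varrho(t)\,dt$.

**Proposition 3.** *Under (5), there are $\lambda\in[\delta^{-3},2\delta^{-3}]$ and $z$ such that $|z_W|\ge1/2$ for at least $n/3$ windows, and the system $(\lambda,m_z)$ satisfies*

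$$\int\mathbb E(R_t-t)^2\,\mu(dt)\le Cd^2. \tag{6}$$

*Proof.* Put $G(\lambda,z)=F(\lambda,m_*+y_z)$. By Lemma 1, $G$ is convex and $C^{1,1}$ in $z$, and its second derivatives are bounded by the corresponding variances. Cauchy–Schwarz on each window, followed by (3) and (2), gives almost everywhere

$$\sum_W\partial_{z_W}^2G\le C\lambda^2a^2\ell\int_J\operatorname{Var}R_t\,dt\le C\lambda^2a^2\ell\;\partial_\lambda G .$$

Let $\mathbb E_z$ be the uniform average over the cube. Convexity and integration by parts give

$$\mathbb E_zG(\lambda,z)-G(\lambda,0)\le\mathbb E_z[z\cdot\nabla_zG]=\sum_W\mathbb E_z\Big[\frac{1-z_W^2}2\,\partial^2_{z_W}G\Big].$$

Hence the nondecreasing function $h(\lambda)=\mathbb E_zG(\lambda,z)-F(4\delta^{-3},m_*)$ satisfies

$$h\le C\delta^{-3}L^{-2}h'\qquad\text{on }[3\delta^{-3},4\delta^{-3}].$$

Since $h\le CN$, it follows that $h(3\delta^{-3})\le CNe^{-cL^2}\le1$.

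We have $G\ge Nf_N$ by (2). So (5), Markov's inequality and the law of large numbers provide a $z$ with the required number of large coordinates and

$$G(3\delta^{-3},z)\le Nf_N+CD. \tag{7}$$

Let $q_0$ and $q_1$ be the quantile functions of $m_*+y_z$ and $m_z$. The monotone coupling minimizes quadratic cost, so $\|q_1-q_0\|_2\le Cd$. Follow the path $q_s=q_0+s(q_1-q_0)$, $\lambda_s=(3-s)\delta^{-3}$ for $s\in[0,1]$. By (2), Jensen's inequality and Lemma 1,

$$\frac{dF}{ds}\le-\frac{\delta^{-3}}4\int_0^1(\Gamma(q_s)-q_s)^2dx-\frac{\lambda_s}2\int_0^1(q_1-q_0)(\Gamma(q_s)-q_s)\,dx\le C\delta^{-3}d^2 .$$

With (7), this gives $F(2\delta^{-3},m_z)\le Nf_N+CD$. Also $F(\delta^{-3},m_z)\ge Nf_N$. The mean value theorem and (2) now give (6). ∎

From now on we fix this $\lambda$, $m=m_z$ and $y=y_z$. The measure $\mu$ has no atoms, and

$$m(t)\ge ct\ \text{ on }[0,1],\qquad c\le m'\le C\ \text{ on }[0,t_*],\qquad \|m-m_*-y\|_1\le Cd. \tag{8}$$

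## 4. Bounds on the propagator

Introduce the centered variables

$$K_t=R_t-\Gamma(t),\qquad \varphi_t=Q_t-\Gamma(t),\qquad \psi_t=\sigma\cdot M_t-\Gamma(t),\qquad \Delta_t=R_t-Q_t,$$

and the weight $w(t)=t+\Gamma(t)$. We first bound the covariance as an operator.

**Lemma 4.** *There is a measure $\kappa$ on $[0,1]$ with $\int w\,d\kappa\le C\delta^3$ such that, for every bounded deterministic $g$,*

$$\operatorname{Var}\int gY\,d\mu\le C\int g^2d\kappa, \tag{9}$$

$$\Big\|\int g\varphi\,d\mu\Big\|_2^2+\Big\|\int g\psi\,d\mu\Big\|_2^2\le CL^2\int g^2d\kappa. \tag{10}$$

*Proof.* We first recall the argument of [5] for

$$\operatorname{Var}\int gY\,d\mu\le4\int g^2\,\mathbb E\operatorname{Tr}(\chi_t\Sigma_t)\,d\mu . \tag{11}$$

By approximation it suffices to treat finitely supported $\mu$ and continuous $g$. By Girsanov's formula, given $\sigma$, the Gaussian coordinates of $(H,X)$ have density proportional to

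$$\exp\Big(bH(\sigma)+X_1\cdot\sigma-\int\Phi(t,X_t)\,d\mu\Big)$$

relative to their Gaussian law. The function $\Phi(t,h)$ is jointly convex in $(H,h)$. Cauchy–Schwarz for its Hessian gives, in any direction $v$ of these coordinates,

$$\Big|\partial_v\int gY\,d\mu\Big|^2\le4\int\partial_v^2\Phi(t,X_t)\,d\mu\int g^2\,(\sigma-M_t)\cdot\chi_t(\sigma-M_t)\,d\mu .$$

The Brascamp–Lieb inequality [13] states that $\operatorname{Var}f\le\mathbb E[\nabla f\cdot(\nabla^2V)^{-1}\nabla f]$ under a density $e^{-V}$ with $\nabla^2V\succ0$. It bounds the variance given $\sigma$. By gauge symmetry, the mean given $\sigma$ does not depend on $\sigma$. Averaging over $\sigma$ proves (11).

Now set

$$\kappa(dt)=\Big(\frac{\delta^3\,\Gamma'(t)}{t+\delta}+\delta\,\mathbb EK_t^2\Big)\mu(dt).$$

On $[\delta,1]$ use (11), (1) and (8). On $[0,\delta]$ use Cauchy–Schwarz and (3). Together these give (9).

To bound $\int w\,d\kappa$, recall that $\mu(dt)\le(C+p_*\varrho)\,dt$. Integration by parts, (6) and (8) give

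$$\int_0^1\frac{(t+\Gamma)\Gamma'}{t+\delta}\,dt\le\frac32+\frac12\int_0^1\frac{\Gamma^2\,dt}{(t+\delta)^2}\le C+\delta^{-2}\int_0^{t_*}(\Gamma-t)^2dt\le C,$$

$$p_*\int\Gamma'\varrho\,dt\le C+d^{-1}\int|\Gamma-t|\,d\mu\le C .$$

The second term of $\kappa$ has mass at most $C\delta d^2$. Thus $\int w\,d\kappa\le C\delta^3$.

For (10), note that $Q_t=\mathbb E_tY_t$ and $\sigma\cdot M_t=(Y_t+Q_t)/2$. It therefore suffices to bound $\int g\,(1-\mathbb E_t)Y_t\,d\mu$. We use the Rademacher–Menshov decomposition.

Split $[0,1]$ into $2^k\asymp\delta^{-1}$ cells of equal $\mu$-mass, and group them into dyadic blocks. For a block $I=[s,s']$ put $\Pi_I=\mathbb E_{s'}-\mathbb E_s$. If $t^+$ is the right end of the cell containing $t$, then

$$1-\mathbb E_t=(1-\mathbb E_1)+(\mathbb E_{t^+}-\mathbb E_t)+\sum_I\Pi_{I'} .$$

The sum runs over the blocks $I\ni t$ that are left children, and $I'$ is the sibling of $I$.

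At each dyadic level, the variables $\Pi_{I'}\int_IgY\,d\mu$ are orthogonal. By (9), their sum has squared norm at most $C\int g^2d\kappa$. The same bound holds for the contribution of $1-\mathbb E_1$. It holds for that of $\mathbb E_{t^+}-\mathbb E_t$ by orthogonality between cells and Cauchy–Schwarz within each cell. Adding the $O(L)$ norms proves (10). ∎

Next we show that the part of the overlap not described by $Q_t$ is small.

**Lemma 5.** $\displaystyle\int_J\mathbb E\Delta_t^2\,dt\le C\delta^3L^2$.

*Proof.* For $t\in J$, (1) gives

$$\mathbb E\Delta_t^2=\mathbb E\operatorname{Tr}\Sigma_t^2+2\,\mathbb E[M_t\cdot\Sigma_tM_t]\le C\delta^3\Gamma'(t)+C\,\mathbb E[M_t\cdot\chi_tM_t].$$

The first term integrates to at most $C\delta^3$. For the second we use the covariance decay familiar from stochastic localization [14].

Let $v$ be a bounded vector known at time $t-h\ge0$. For $s\ge t-h$, the function $k(s)=\mathbb E[v\cdot\chi_sv]$ satisfies

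$$k'=-\lambda m\,\mathbb E|\chi_sv|^2\le-\lambda m\,k^2/\mathbb E|v|^2 .$$

Since $\int_{t-h}^tm\ge ch$, we get $k(t)\le C\delta^3\,\mathbb E|v|^2/h$.

Set $M_s=0$ and $\Gamma(s)=0$ for $s<0$, and decompose

$$M_t=(M_t-M_{t-\delta^3})+\sum_{h=2^j\delta^3\le1}(M_{t-h}-M_{t-2h}),\qquad j\ge0.$$

We have $\mathbb E|M_{t-h}-M_{t-2h}|^2=\Gamma(t-h)-\Gamma(t-2h)$, whose integral over $J$ is at most $h$. So each summand $v$ satisfies $\int_J\mathbb E[v\cdot\chi_tv]\,dt\le C\delta^3$. The first term obeys the same bound because $\chi_t\preceq I$. Cauchy–Schwarz over the $O(L)$ terms finishes the proof. ∎

**Lemma 6.** *There is $J_0\subset J$ with $|J\setminus J_0|=o(1)$ such that $|\Gamma(t)-t|\le\delta$ on $J_0$ and*

$$\int_{J_0}\mathbb E|K_t|^3\,dt\le C\delta^3L^3.$$

*Proof.* Let $J_0$ consist of the $t\in J$ for which $|\Gamma(t)-t|\le\delta$ and $\Gamma(t+h)-\Gamma(t-h)\le Lh$ for all $h\le1/L$. Its complement in $J$ has measure $o(1)$, by (6) and the Hardy–Littlewood maximal inequality for $\Gamma'$.

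For $s\le t\le s'$ we have

$$\mathbb E_tY_s=Q_t-|M_t-M_s|^2\le Q_t\le\mathbb E_tQ_{s'}=\mathbb E_tY_{s'} .$$

Let $\Lambda_h^-$ and $\Lambda_h^+$ be the averages of $Y-\Gamma$ over $[t-h,t]$ and $[t,t+h]$. For $t\in J_0$ and $h\le1/L$, it follows that

$$\mathbb E_t\Lambda_h^--Lh\le\varphi_t\le\mathbb E_t\Lambda_h^++Lh .$$

By (9), $\int_J\mathbb E(\Lambda_h^\pm)^2dt\le C\delta^3/h$. Chebyshev's inequality gives

$$\int_{J_0}\mathbb P(|\varphi_t|>2Lh)\,dt\le C\delta^3L^{-2}h^{-3}.$$

Since $|\varphi_t|\le1$, summing over dyadic $h\in[\delta,1/L]$ yields $\int_{J_0}\mathbb E|\varphi_t|^3dt\le C\delta^3L^3$. Finally $|K_t|^3\le C(|\varphi_t|^3+\Delta_t^2)$, and Lemma 5 applies. ∎

## 5. The vertices of the cavity expansion

A new spin sees the effective overlap

$$r(t)=\beta^{-2}\big(b^2\Gamma(t)+\lambda t/N\big).$$

This function is continuous and strictly increasing, with $r(0)=0$. It satisfies

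$$|r-t|\le|\Gamma-t|,\qquad |r-\Gamma|\le C\delta^2|\Gamma-t|. \tag{12}$$

Let $\tilde m=m\circ r^{-1}$, extended by $1$ beyond $r(1)$, and put $\gamma=\gamma_{\tilde m}$. We have $\|\tilde m-m\|_1=\int|r-t|\,d\mu\le Cd$. With (8), this gives

$$\tilde m=m_*+y+\omega,\qquad\|\omega\|_1\le Cd. \tag{13}$$

**Proposition 7.** *There is a function $S$ on $J$, of total variation at most $CL^2d^2$, such that*

$$|\gamma(r(t))-r(t)+S(t)|\le\delta^3L^4$$

*for all $t\in J_0$ outside a set of measure $o(1)$.*

The function $S$ may be much larger than $\delta^3$. What matters is that it hardly changes across a typical window. The rest of this section proves the proposition.

### 5.1 The expansion

We use the cavity interpolation of [10] on trees of replicas. Add a spin $\tau=\pm1$ with energy

$$\tau\big(\sqrt\theta\,b\,g\cdot\sigma+\sqrt{1-\theta}\,\xi_1+\xi_1'\big),\qquad\theta\in[0,1].$$

Here $g$ is a quenched standard Gaussian vector. The processes $\xi,\xi'$ are independent Gaussian martingales with variances $b^2\Gamma(t)$ and $\lambda t/N$. They are treated as further coordinates of the field, with the same $m$.

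Consider a finite tree with root at height $0$ and leaves at height $1$. Run the tilted field along it, independently on different branches, and draw a Gibbs sample $(\sigma^i,\tau^i)$ at each leaf. Write $\nu_\theta$ for the expectation. If two leaves $i\ne j$ separate at height $t_{ij}$, put $K_{ij}=\sigma^i\cdot\sigma^j-\Gamma(t_{ij})$.

Let $\sum_i^*$ denote the signed sum over the following choices of a leaf:

- an existing leaf, with weight $1$;
- a new leaf grafted on an edge at height $u$, with weight $-\mu(du)$;
- a new leaf grafted at a branch point of height $u$ having $k$ branches, with weight $-(k-1)m(u)$.

Appendix C shows that, for any function $f$ of the spins,

$$\partial_\theta\nu_\theta(f)=\frac{b^2}2{\sum_i}^*{\sum_{j\ne i}}^*\nu_\theta\big(f\,\tau^i\tau^jK_{ij}\big), \tag{14}$$

where $j$ is chosen in the tree that already contains $i$. Grafting does not change the law of the existing leaves. Gronwall's lemma therefore gives $\nu_\theta(f)\le C\nu_0(f)$ for $f\ge0$ on trees of bounded size.

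Start with two leaves separating at a point $o$ of height $t\in J$. At $\theta=1$ the $N+1$ spins are exchangeable, so

$$\nu_1(\tau^1\tau^2)-\nu_1(K_{12})=\Gamma(t). \tag{15}$$

At $\theta=0$ the new spin is independent of the original system. It is the one-spin system with order parameter $\tilde m$, run with the clock $r$.

Call a factor $K_{ij}$ *local* if $i$ and $j$ separate at $o$, and *distant* otherwise. A term has *type* $(n_1,n_2)$ if it contains $n_1$ local and $n_2$ distant factors.

Expand the left side of (15) repeatedly, using $\nu_\theta=\nu_0+\int_0^\theta\partial_{\theta'}\nu_{\theta'}\,d\theta'$ and (14). Stop expanding a term as soon as $n_1=3$ or $n_2=2$. This produces a bounded number of terms, each on a tree of fixed shape with at most ten leaves. In each term:

- every branch height other than $t$ is integrated against $\mu$, subject to the order of the tree;
- the weight is a constant times a product of values of $m$ at branch points;
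- $\theta=0$, unless the term was stopped, in which case $\theta$ is integrated against a bounded density.

Type $(0,0)$ equals $\gamma(r(t))$. Types $(1,0)$ and $(0,1)$ vanish, by independence and because $\nu_0(K_{ij})=0$. Terms with $n_1=3$ are at most $C\,\mathbb E|K_t|^3$ in absolute value, by Hölder's inequality. It remains to treat $n_2=2$ and the types $(2,0)$, $(1,1)$ and $(2,1)$.

### 5.2 Two distant factors

Let $S(t)$ be the sum of the terms with $n_2=2$. Fix one such term, together with $\theta$ and all heights except $t$. Then $t$ ranges over an interval. Let $u,u'$ be the heights at which the two distant pairs separate.

Expand each local factor as $\sigma^i\cdot\sigma^j-\Gamma(t)$. A distant factor involves at most one of the branches at $o$. Apart from a power of $\Gamma(t)$, each resulting monomial therefore has the form $\mathsf T(f_1,\dots,f_k)$. Here $f_l$ is a tensor depending on branch $l$ and on the leaves not above $o$. The map $\mathsf T$ contracts indices belonging to different tensors. Factors that involve no branch are placed in $f_1$.

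In Euclidean norm, Cauchy–Schwarz gives $|\mathsf T(f_1,\dots,f_k)|\le\prod_l|f_l|$ for arbitrary tensors. Since $|\sigma|=1$, the norm $|f_l|$ is the absolute value of the product of the distant factors in $f_l$.

Condition on the disorder, the other branches of the tree, and the path leading to $o$ up to height $t$. The branches at $o$ are then independent. Their conditional means $f_l(t)$ are continuous martingales in $t$. By Itô's formula, the total variation of $t\mapsto\mathbb E\,\mathsf T(f_1(t),\dots,f_k(t))$ is at most

$$\sum_{l<l'}\mathbb E\Big[\langle f_l\rangle^{1/2}\langle f_{l'}\rangle^{1/2}\prod_{l''\ne l,l'}\sup_t|f_{l''}(t)|\Big], \tag{16}$$

where $\langle\cdot\rangle$ is the total scalar quadratic variation.

A martingale with no distant factor is bounded by $1$, so the energy inequality gives $\|\langle f_l\rangle^{1/2}\|_L\le C\sqrt L$. Define $p$ by $1/p+2/L=1$. Apply Hölder's inequality to (16), with exponent $2p$ for a martingale containing one distant factor and $p$ for one containing both. The Burkholder–Davis–Gundy constants at these exponents are bounded and independent of dimension. Doob's inequality costs at most $CL$.

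Under $\nu_\theta$, (16) is thus at most

$$CL^2\|K_u\|_{2p}\|K_{u'}\|_{2p}\le CL^2\big(\mathbb EK_u^2+\mathbb EK_{u'}^2+N^{-1}\big).$$

We used $|K|\le2$, the comparison $\nu_\theta\le C\nu_0$, and $N^{2/L}=e^2$. The same bound holds for the supremum of the expectation itself.

The remaining dependence on $t$ is through powers of $m(t)$ and $\Gamma(t)$ and the indicator of an interval. All of these have bounded variation. Integrating over the other heights and using (6), we find that $S$ has total variation at most $CL^2d^2$.

### 5.3 The local vertex

For two local factors,

$$\nu_0(K_{ij}K_{i'j'})=\mathbb E\varphi_t^2+O(\mathbb E\Delta_t^2),$$

because each equals $\varphi_t$ plus a variable that is centered given the path up to $o$. The bound (6) on $\mathbb E\varphi_t^2$ is too weak for our purpose. We show that its coefficient almost vanishes.

Condition the one-spin system on its field $x$ at $o$. The mean of a product of spins above $o$ is then a product $f_1(x)\cdots f_k(x)$, with one factor for each branch. Write $m=m(t)$ and $U=U(r(t),x)$.

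Inserting $\sum_i^*\tau^i$, restricted to branch $l$, replaces $f_l$ by $(\partial_l+mU)f_l$, where $\partial_l$ differentiates $f_l$ (Appendix C). In particular $|f_l'|\le C$. A new branch at $o$ contributes a factor $U$. Hence inserting $\frac12\sum^*\sum^*\tau^i\tau^j$ over local pairs acts as

$$\sum_{l<l'}(\partial_l+mU)(\partial_{l'}+mU)-(k-1)mU\sum_l(\partial_l+mU)+\binom k2m^2U^2=\sum_{l<l'}\partial_l\partial_{l'} . \tag{17}$$

The term coming from $-K_{12}$ has $f_1=f_2=1$, so its coefficient is zero.

For $\tau^1\tau^2$, put $V=U_x+mU^2$. The first insertion produces the combination of branch products

$$V\cdot V-2m\,V\cdot U\cdot U+m^2\,U\cdot U\cdot U\cdot U .$$

By (17), the second insertion gives

$$V_x^2-2m\,(2V_xUU_x+VU_x^2)+6m^2U^2U_x^2=U_{xx}^2-2mU_x^3 .$$

Since $m(t)=\tilde m(r(t))$, comparison with (4) shows that the terms of type $(2,0)$ sum to

$$\frac{b^4}{2\beta^4}\,\gamma''(r(t))\,\mathbb E\varphi_t^2+O(\mathbb E\Delta_t^2). \tag{18}$$

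On $J_0$ we have $|m(t)-m_*(r(t))|\le C\delta$. Lemma 2(b) and (13) then give $|\gamma''(r(t))|\le C\delta$. By (6) and Lemma 5, the $L^1(J_0)$ norm of (18) is at most $C\delta^3L^2$.

### 5.4 One distant factor

Consider a term of type $(1,1)$ or $(2,1)$. Let its distant pair separate at a point $o'$ of height $u$. Fix all heights except $t$ and $u$. The integrand is a moment of the $K$'s times a coefficient $c(t,u)$, made of the weight and the correlation of the $\tau$'s. On its domain,

$$|c(t,u)|\le C\sqrt{w(u)},\qquad|\partial_tc(t,u)|\le C\sqrt{w(u)}\,\big(1+r'(t)\big). \tag{19}$$

Without the factor $\sqrt{w(u)}$, these bounds follow from Itô's formula, $|f_l'|\le C$ and (8). This settles the case $u\ge\min J$.

If $u<\min J$, one leaf of the distant pair is alone in its branch at $o'$, and its spin occurs exactly once. We may replace that spin by the value of $U$ at $o'$. This variable does not depend on $t$, and its second moment is $\gamma(r(u))\le\beta^2r(u)\le\beta^2w(u)$. Conditioning on it proves (19).

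Next let $(i,j)$ be a local pair and $(i',j')$ the distant pair. Label them so that $i$ and $i'$ separate last among the four cross pairs, at height $v$. Since $o\ne o'$, none of the other three leaves shares the branch of $j$ at $o$. The same holds for $j'$ at $o'$. Integrating out $j$ and $j'$ gives, for $k=1,2$,

$$\nu_0(K_{ij}^k\,K_{i'j'})=\mathbb E\big[Z_t^{(k)}\,\mathbb E_v\psi_u\big]. \tag{20}$$

Here $Z_t^{(k)}$ is the conditional mean of $K_t^k$ given the disorder and the path and spin of one copy. In particular $Z_t^{(1)}=\psi_t$. If $i=i'$, the operator $\mathbb E_v$ is omitted. Otherwise the shape of the tree determines whether $v$ is $t$, $u$ or one of the fixed heights.

*Type $(2,1)$.* Write the product of the two local factors as

$$KK'=\tfrac12(K^2+K'^2)-\tfrac12(K-K')^2.$$

The last part contributes $O(\mathbb E\Delta_t^2)$. For the others, use (20) and integrate over $u$ first. If $v=u$ then $\mathbb E_v\psi_u=\varphi_u$. Otherwise $\mathbb E_v$ is a contraction independent of $u$. In both cases (10) and (19) give the bound $C\|K_t\|_4^2\,\delta^{3/2}L$. The whole term is therefore at most

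$$C\big(\mathbb E|K_t|^3+\mathbb E\Delta_t^2+\delta^3L^2\big).$$

*Type $(1,1)$.* The moment (20) is $\mathbb E[\varphi_t\psi_u]$, $\mathbb E[\psi_t\varphi_u]$, $\mathbb E[\psi_t\psi_u]$, or $\mathbb E[\psi_t\,\mathbb E_v\psi_u]$ with $v$ fixed. To bound the $L^1(J)$ norm of the term, we integrate it against $\eta(t)\mu(dt)$ with $|\eta|\le1_J$.

The domain of $(t,u)$ is a rectangle, possibly intersected with $\{t<u\}$ or $\{u<t\}$. On a rectangle $I\times I'$ inside the domain, write

$$c(t,u)=c(t_0,u)+\int_{t_0}^t\partial_sc(s,u)\,ds.$$

By (19), this expresses $c$ as a superposition of products $g_1(t)g_2(u)$, with bounded total weight, $|g_1|\le1$ and $|g_2|\le\sqrt w$. By (10), and since $w\ge c$ on $J$, the rectangle contributes at most

$$CL^2\Big(\int_Iw\,d\kappa\int_{I'}w\,d\kappa\Big)^{1/2}.$$

A triangular domain splits into $O(L)$ dyadic families of rectangles and a subset of the strip $|t-u|\le\delta$. Within one family the sides $I$ are disjoint, and so are the sides $I'$. Each family thus contributes at most $C\delta^3L^2$. The strip contributes at most $C\delta\int\mathbb EK_u^2\,d\mu\le C\delta^3$. Hence the term has $L^1(J)$ norm at most $C\delta^3L^3$.

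Collecting all types, and using Lemmas 5 and 6 and (12), we obtain

$$\int_{J_0}|\gamma(r(t))-r(t)+S(t)|\,dt\le C\delta^3L^3 .$$

Markov's inequality proves Proposition 7. ∎

## 6. Proof of the theorem

By Propositions 3 and 7, (13) and Markov's inequality, some window $W$ has all of the following properties:

- $|z_W|\ge1/2$;
- $\int_W|\omega|\le C\ell d$;
- the oscillation of $S$ on $W$ is at most $C\ell L^2d^2\le C\delta^3$;
- outside a subset of $W$ of measure $o(\ell)$, the bound of Proposition 7 holds and $|r(t)-t|\le\delta$.

On a subinterval $W'\subset W$ of length $\ell/3$, the function $y$ has constant sign and $|y|\ge a/4$. Since $\delta=o(\ell)$, we can choose three nonexceptional points $t_i\in W$ whose images $r_1<r_2<r_3$ lie in $W'$ and are at least $\ell/10$ apart.

Let $\gamma[r_1,r_2,r_3]$ be the second divided difference, which vanishes on affine functions. Proposition 7 gives

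$$|\gamma[r_1,r_2,r_3]|\le C\delta^3L^4\ell^{-2}=Ca/L. \tag{21}$$

On the other hand, Lemma 2(b), (13) and the choice of $J$ give, on $W'$,

$$|\gamma''+B_*y|\le c_0a/8+Cd+C|\omega|,\qquad|B_*y|\ge c_0a/4 .$$

The divided difference is the average of $\gamma''/2$ against a probability density on $[r_1,r_3]$ bounded by $C/\ell$. Therefore

$$|\gamma[r_1,r_2,r_3]|\ge c_0a/16-Cd .$$

Since $d=a/L$, this contradicts (21) for large $N$. So (5) is false, and the theorem follows. ∎

## 7. Conclusions

In zero field and at fixed $\beta>1$, the finite-size correction of the complete SK model is at least the longitudinal prediction of [1], up to a power of $\log N$. Together with the upper bound of [5], this gives $2/3\le\alpha\le4/5$ if the exponent exists.

The proof also locates the effect. Since it refutes (5), the last fraction $O(N^{-2/5})$ of Guerra's interpolation already produces the stated correction. The exponent depends on the cancellation in (18): the local vertex is proportional to $\gamma''$, which vanishes in the continuous part of the Parisi solution.

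We have not optimized the logarithm, and we have not treated zero temperature or an external field. The theorem leaves open whether $\alpha=4/5$, or whether transverse fluctuations produce a larger correction.

## Appendix A. Derivation of the response inequality

We prove Lemma 1 by a variant of the control argument of [12]. Let $\hat\Phi$ be the solution for $\hat m$. Put $\eta=\hat m-m$, $Z_t=\lambda\int_0^t\eta M_s\,ds$, and

$$\Xi_t=\hat\Phi(t,X_t+Z_t)-\Phi(t,X_t)-\frac\lambda2\int_0^t\eta\,Q_s\,ds-\frac\lambda2\int_0^1s\,\eta\,ds .$$

With $\hat M_t=\nabla\hat\Phi(t,X_t+Z_t)$, Itô's formula gives

$$d\Xi=\sqrt\lambda\,(\hat M-M)\cdot dB-\frac\lambda2\,\hat m\,|\hat M-M|^2dt .$$

Since $0\le\hat m\le1$, the process $\Xi$ is a supermartingale and $e^\Xi$ is a submartingale. Also $\mathbb E\Xi_0=F(\lambda,\hat m)-F(\lambda,m)$ and $\Xi_1=\log\mathbb E_1e^\zeta$. Jensen's inequality now gives

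$$\mathbb E\zeta\le\mathbb E\Xi_1\le\mathbb E\Xi_0\le\log\mathbb Ee^{\Xi_0}\le\log\mathbb Ee^{\Xi_1}=\log\mathbb Ee^\zeta. \qquad∎$$

## Appendix B. Derivation of the one-spin estimates

We prove Lemma 2. The function $U$ and its space derivatives are bounded uniformly in $m$ [11].

The difference of the solutions for $m$ and $m_*$ solves a linear parabolic equation with source $\frac{\beta^2}2(m-m_*)U^2$. Its drift has bounded space derivatives of all orders. Differentiating in $x$ and using the maximum principle bounds each derivative of the difference by $C\|m-m_*\|_1$. Gronwall's lemma gives the same bound for the distance between the two diffusions driven by one Brownian motion. Hence

$$|A_m-A_{m_*}|+|B_m-B_*|\le C\|m-m_*\|_1 .$$

Moreover $U_x\ge0$ and $\mathbb EU_x(t,X_t)\ge\mathbb E\cosh^{-2}X_1\ge c$, so $B_*\ge c_0$. Since $\gamma_{m_*}(t)=t$ on $[0,q_*]$, equation (4) and right-continuity give $A_{m_*}=m_*B_*$ on $[0,q_*)$. This proves (b).

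By Itô's formula, $A_{m_*}$ and $B_*$ are Lipschitz, and they are $C^1$ wherever $m_*$ is continuous. So $m_*=A_{m_*}/B_*$ is $C^1$ with bounded derivative on $[0,q_*)$. As $U_{xx}$ is odd in $x$,

$$m_*(0)=0,\qquad m_*'(0)=\beta^6U_{xxx}(0,0)^2/B_*(0).$$

It remains to show that $U_{xxx}(0,0)\ne0$; linear growth of $m_*$ at the origin is also proved in [5]. The function $v=-U_{xx}$ vanishes at $x=0$, is positive for $t=1$ and $x>0$, and solves

$$v_t+\tfrac{\beta^2}2v_{xx}+\beta^2m_*(Uv_x+3U_xv)=0 .$$

Apply the Feynman–Kac formula with killing at $0$. It shows that $v(0,x)$ is at least a constant times the probability that the diffusion started at $x$ stays in $(0,3)$ and ends in $[1,2]$.

For Brownian motion this probability is at least $cx$ for small $x>0$. On this event the Girsanov density $\exp(\Phi(1,X_1)-\int\Phi(t,X_t)\,d\mu)$ is bounded below. Thus $v_x(0,0)>0$, which proves (a). ∎

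## Appendix C. Derivation of the cavity formula

Let $\mathcal H^i$ be the total energy at leaf $i$. Let $\Phi$ now denote the solution for the $N+1$ spins, evaluated along the tree. As reference measure take the Gaussian disorder, the driftless fields on the tree, and counting measure on the spins.

By Girsanov's formula, each edge contributes the density $\exp\int m\,d\Phi$. Each leaf contributes $\exp(\mathcal H^i-\Phi)$. Integrating by parts, with $m(0)=0$ and $m(1)=1$, we find that the logarithm of the density of $\nu_\theta$ is

$$\sum_{\text{leaves}}\mathcal H^i-\int_{\text{edges}}\Phi\,d\mu-\sum_{\text{branch points}}(k-1)\,m\,\Phi . \tag{22}$$

Linearize the equation for $\Phi$. The first variation of $\Phi$ at a point is then the conditional mean of the variation of $\mathcal H$ on a new leaf grafted there. So, inside an expectation, the first variation of (22) is $\sum_i^*$ applied to the variation of $\mathcal H^i$. A constant variation shows that the weights of $\sum^*$ add up to zero.

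Taking the variation in $\theta$ gives

$$\partial_\theta\nu_\theta(f)={\sum_i}^*\nu_\theta(f\,\partial_\theta\mathcal H^i).$$

Gaussian integration by parts on the enlarged tree produces a second sum $\sum_j^*$, with factor $\frac12\partial_\theta\operatorname{Cov}(\mathcal H^i,\mathcal H^j)$. For $j\ne i$ this factor is $\frac{b^2}2\tau^i\tau^jK_{ij}$. For $j=i$ it is a constant, which cancels in the sum over $i$. This proves (14).

Finally, in the one-spin system, consider one branch started at height $t$ with field $x$. Its conditional log-density is (22) restricted to that branch, minus $m(t)$ times the value of $\Phi$ at its starting point. Differentiating in $x$ gives

$$f_l'=\mathbb E\Big[f\,{\sum_i}^*\tau^i\,\Big|\,x\Big]-m(t)\,Uf_l,$$

where $f_l=\mathbb E[f\mid x]$ and the sum is restricted to the branch. This is the rule used in (17). ∎

## References

1. G. Parisi, L. Sarra and L. Talamanca, *Study of longitudinal fluctuations of the Sherrington–Kirkpatrick model*, arXiv:1812.06334.
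2. A. Billoire, Phys. Rev. B **73** (2006) 132201.
3. T. Aspelmeier, A. Billoire, E. Marinari and M. A. Moore, *Finite size corrections in the Sherrington–Kirkpatrick model*, arXiv:0711.3445.
4. I. R. Pimentel and C. De Dominicis, *Spin glass field theory with replica Fourier transforms*, arXiv:1412.8688.
5. P. M. Aronow and P. Lopatto, *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*, arXiv:2609.09103.
6. W.-K. Chen, *A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses*, preprint (2023).
7. OpenAI, *The low-temperature Sherrington–Kirkpatrick free-energy limiting law*, preprint (2026), github.com/openai/math.
8. P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.
9. F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Commun. Math. Phys. **233** (2003) 1.
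10. M. Talagrand, *The Parisi formula*, Ann. Math. **163** (2006) 221; *Mean Field Models for Spin Glasses*, Springer (2011).
11. A. Auffinger and W.-K. Chen, *On properties of Parisi measures*, arXiv:1303.3573.
12. A. Jagannath and I. Tobasco, *A dynamic programming approach to the Parisi functional*, Proc. Amer. Math. Soc. **144** (2016) 3135.
13. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22** (1976) 366.
14. R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Relat. Fields **176** (2020) 737.
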